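\documentclass[a4paper,10pt]{article}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\q}[1]{\vert #1 \rangle}
\newcommand{\qd}[1]{\langle #1 \vert}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\stat}[1]{\par\medskip\noindent\textbf{#1:}\ }
\newcommand{\pf}{\par\smallskip\underline{Proof:}\ }
\newcommand{\epf}{\hfill$\square$\par\medskip}

\title{\bf Universal contraction metrics for Lindblad differential equations:\\ a Petz theorem in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Petz's classification of the Riemannian metrics contracted by Kraus maps concerns families of metrics, one in each dimension, and uses maps between different dimensions. We ask which metrics on the full-rank states of a single $n$-level system are contracted by all Lindblad equations on that system. For $n\ge4$ we prove, with no regularity assumption, that every such metric is given by Petz's formula with a function that is matrix monotone of order $n-2$. Conversely, order $2n-2$ is sufficient. Still for $n\geq4$, every such metric agrees with one of Petz's metrics up to a relative error $256\,n\,2^{-n}$, uniformly over states and tangent vectors, while some stay at relative distance at least $e^{-8\pi n}$ from all of them. Four levels are needed. For $n=3$ the Fisher metric is still forced on commuting directions, but Petz's formula can fail. For $n=2$ we classify the metrics completely by explicit differential inequalities.
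\end{abstract}

\section{Introduction}\label{sec:1}

A metric that is contracted by every open quantum evolution provides a Lyapunov function before anything is known about the Hamiltonian or the decoherence channels. Rouchon and Sarlette~\cite{RS} built a convergence method for Lindblad equations on this idea. They took the metrics classified by Petz~\cite{Petz}, after the work of Chentsov and Morozova~\cite{Chentsov,MC}, and wrote their time-derivative as a sum of squared commutators. The dynamical role of these metrics is reviewed in~\cite{Scandi}. More recently, the finite-dimensional dissipators that contract exponentially under every Hamiltonian have been characterized~\cite{WMT}.

Are these all the metrics available to such a method? Petz's theorem does not say so. It assumes a metric in every dimension and contraction under the Kraus maps between any two dimensions, and this remains the working definition in recent studies~\cite{Curv}. In a stability problem one has much less. The Hilbert space is fixed, no ancilla can be attached, and only the maps generated by a differential equation are relevant. In fixed dimension, the uniqueness results that we know prescribe an algebraic form in advance, such as a sum over outcomes or a Bregman divergence~\cite{Gorban,Jiao,Harremoes}.

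\emph{We show that, from four levels on, the Lindblad equations of one system already force Petz's formula, and that they force Petz's list of metrics up to an error which is exponentially small in the number of levels, but not zero.} Call a Riemannian metric on the full-rank states of an $n$-level system \emph{universal} if no Lindblad flow expands it. Write $g^f$ for the metric given by Petz's formula, and $\M_N$ for the functions $f$ in that formula which are matrix decreasing of order $N$. Petz's list corresponds to $\M_\infty$. For $n\ge4$ we prove
\begin{equation}\label{eq:main}
\{g^f: f\in\M_{2n-2}\}\ \subset\ \{\text{universal metrics}\}\ \subset\ \{g^f: f\in\M_{n-2}\} .
\end{equation}
We also give an exact criterion on $f$, as the positivity of an explicit biquadratic form, but we do not determine the best orders in \eqref{eq:main}. The remaining gap is small: we prove that every function of $\M_N$ is within relative error $64N2^{-N}$ of $\M_\infty$ on the whole half-line. The classes of matrix monotone functions were known to decrease strictly with the order~\cite{HJT}; we have not found such a rate in the literature.

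Section \ref{sec:2} defines universal metrics and collects their first properties. Section \ref{sec:3} recalls the known results that we use. Section \ref{sec:4} proves \eqref{eq:main}. Section \ref{sec:5} applies it to measure how complete Petz's list is in a given dimension. Section \ref{sec:6} treats the two exceptional systems, the qubit and the qutrit.

\section{Open quantum systems with a fixed number of levels}\label{sec:2}

Let $\Dn$ be the set of positive definite $n\times n$ matrices of trace one. Its tangent vectors $\delta$ are the traceless Hermitian matrices. A Kraus map has the form $\Phi(X)=\sum_kM_kXM_k^\dagger$ with $\sum_kM_k^\dagger M_k=I$, and a Lindblad equation reads
\begin{equation}\label{eq:lind}
\tfrac{d}{dt}\rho=\LL(\rho)=-i[H,\rho]+\sum_k\Big(L_k\rho L_k^\dagger-\tfrac12L_k^\dagger L_k\rho-\tfrac12\rho L_k^\dagger L_k\Big),
\end{equation}
with $H$ Hermitian and the $L_k$ arbitrary. Its flow preserves $\Dn$, and tangent vectors follow the same linear equation. Adding a multiple of $I$ to some $L_k$ only changes $H$.

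By a \emph{metric} we mean a positive definite quadratic form $g_\rho(\delta)$ for each $\rho\in\Dn$. Nothing is assumed about its dependence on $\rho$. We write $g_\rho(\delta,\delta')$ for the associated bilinear form.

\stat{Definition II.1} \emph{A metric on $\Dn$ is universal if $g_{\Phi(\rho)}(\Phi(\delta))\le g_\rho(\delta)$ for all $\rho$ and $\delta$, and all $\Phi=e^{t\LL}$ with $t\ge0$ and $\LL$ of the form \eqref{eq:lind}.}
\medskip

This also covers distance functions. If $d$ never increases along pairs of solutions of \eqref{eq:lind}, and $d(\rho+t\delta,\rho)^2=t^2g_\rho(\delta)+o(t^2)$ for a metric $g$, then $g$ is universal.

\stat{Lemma II.2} \emph{Let $g$ be universal.}
\begin{itemize}
\item[(a)] \emph{It is invariant under unitary conjugation, and locally Lipschitz in $\rho$.}
\item[(b)] \emph{If $E$ is a Kraus map with $E^2=E$ and $E(\rho)\in\Dn$, then $g_{E(\rho)}(E(\delta))\le g_\rho(\delta)$.}
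\item[(c)] \emph{If moreover $E(\rho)=\rho$, the kernel and the range of $E$ in the tangent space are $g_\rho$-orthogonal.}
\end{itemize}

\pf Hamiltonian flows can be reversed, which gives the invariance. For any Kraus map $E$, the map $E-\mathrm{id}$ has the form \eqref{eq:lind}, with $L_k=M_k$. Suppose that $\rho'\ge\theta\rho$ with $0<\theta<1$, and write $\rho'=\theta\rho+(1-\theta)\sigma$. The flow of $X\mapsto\Tr(X)\sigma-X$ takes $(\rho,\delta)$ to $(\rho',\theta\delta)$, so $\theta^2g_{\rho'}\le g_\rho$. Locally one can take $1-\theta=O(\|\rho-\rho'\|)$ and exchange the two states. This proves (a).

If $E^2=E$, then $e^{t(E-\mathrm{id})}\to E$ as $t\to\infty$, and (b) follows by continuity. A projection of norm at most one in a Euclidean space is orthogonal, which gives (c).\epf

\section{Petz metrics and matrix monotone functions}\label{sec:3}

Nothing in this section is new. As in~\cite{RS}, we parameterize metrics by decreasing functions. Call $f:(0,\infty)\to(0,\infty)$ \emph{symmetric} if $f(1/x)=xf(x)$, and put $h(x)=xf(x)$. In a basis where $\rho=\diag(p_1,\dots,p_n)$, Petz's formula is
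\begin{equation}\label{eq:gf}
g^f_\rho(\delta)=\sum_{i,j}\frac1{p_j}\,f\Big(\frac{p_i}{p_j}\Big)\,|\delta_{ij}|^2 .
\end{equation}
A real function $\varphi$ on $(0,\infty)$ is \emph{$N$-increasing} if $\varphi(A)\le\varphi(B)$ for all $N\times N$ matrices with $0<A\le B$.

\stat{Definition III.1} \emph{$\M_N$ is the set of symmetric $f$ such that $-f$ is $N$-increasing, and $\M_\infty=\bigcap_N\M_N$. The Petz metrics are the $g^f$ with $f\in\M_\infty$.}
\medskip

We do not normalize $f(1)$. Matrix inversion reverses the order, so for $f\in\M_N$ the functions $h(x)=f(1/x)$ and $1/f$ are $N$-increasing. Write $\varphi[x,y]=(\varphi(x)-\varphi(y))/(x-y)$ and $\varphi[x,x]=\varphi'(x)$. The following facts belong to the theory of L\"owner, Dobsch and Donoghue; see~\cite{Donoghue,Simon}.

\stat{Proposition III.2} \emph{Let $N\ge2$.}
\begin{itemize}
\item[(a)] \emph{$\varphi$ is $N$-increasing if and only if it is $C^1$ and all the L\"owner matrices $(\varphi[x_i,x_j])_{i,j=1}^N$ are positive semi-definite. Such a function on $(0,\infty)$ is concave.}
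\item[(b)] \emph{A smooth $\varphi$ is $N$-increasing if and only if $\big(\varphi^{(i+j-1)}(x)/(i+j-1)!\big)_{i,j=1}^N$ is positive semi-definite for every $x>0$.}
\item[(c)] \emph{A symmetric $f$ belongs to $\M_\infty$ if and only if, for some finite positive measure $\mu$ on $[0,\infty]$,}
\begin{equation}\label{eq:loewner}
f(x)=\int_{[0,\infty]}\frac{1+s}{x+s}\,\mu(ds).
\end{equation}
\end{itemize}

We also use the time-derivative computed in~\cite[Theorem IV.1]{RS}.

\stat{Proposition III.3} \emph{Let $\rho\in\Dn$ and $\delta$ follow \eqref{eq:lind}, let $0<s\leq1$, and let $\omega$ solve $\rho\omega+s\omega\rho=\delta$. Then}
\begin{equation}\label{eq:RS}
-\tfrac d{dt}\Tr(\delta\omega)=\sum_k\Big(s\Tr\big([\omega,L_k]\rho[\omega,L_k]^\dagger\big)+\Tr\big([\omega^\dagger,L_k]\rho[\omega^\dagger,L_k]^\dagger\big)\Big).
\end{equation}

\section{Universal metrics for Lindblad dynamics}\label{sec:4}

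The arguments of~\cite{Chentsov,MC,Petz} rest on the remark that a reversible operation must be an isometry. They apply it to the splitting of one level into arbitrarily many, which is impossible in fixed dimension. We keep the remark, and replace the unlimited splitting by the orthogonality relations of Lemma II.2(c).

\stat{Proposition IV.1} \emph{Let $n\ge3$ and let $g$ be universal. There are a constant $\kappa>0$ and a function $c(x,y)=c(y,x)$ on $\{x,y>0,\ x+y<1\}$, with $c(x,x)=\kappa/x$, such that for $\rho=\diag(p)$}
\begin{equation}\label{eq:form}
g_\rho(\delta)=\kappa\sum_i\frac{\delta_{ii}^2}{p_i}+2\sum_{i<j}c(p_i,p_j)\,|\delta_{ij}|^2 .
\end{equation}

\pf Diagonal unitaries fix $\rho$ and multiply $\delta_{jk}$ by $e^{i(\theta_j-\theta_k)}$. Averaging over them shows that $g_\rho$ is the sum of a form in the diagonal entries and of terms $2c_{ij}(p)|\delta_{ij}|^2$, $i<j$.

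\emph{Diagonal directions.} Let $F_p(\delta)=\sum_i\delta_{ii}^2/p_i$ be the Fisher form on diagonal tangent vectors, and let $e_i=\q i\qd i$. For $i\ne j$ and $0<q<1$, let $E_q$ erase all off-diagonal entries and replace $(X_{ii},X_{jj})$ by $(X_{ii}+X_{jj})\,(q,1-q)$. This is an idempotent Kraus map.

For $q=p_i/(p_i+p_j)$ it fixes $\rho$. Its kernel contains $e_i-e_j$, and its range is the hyperplane of diagonal tangent vectors on which $F_p(e_i-e_j,\cdot)$ vanishes. By Lemma II.2(c), on diagonal vectors,
$$g_\rho(e_i-e_j,\cdot)=\kappa_{ij}\,F_p(e_i-e_j,\cdot)$$
for some number $\kappa_{ij}=\kappa_{ji}$. Summing over a triangle of distinct indices gives
$$\kappa_{ij}(e_i-e_j)+\kappa_{jk}(e_j-e_k)+\kappa_{ki}(e_k-e_i)=0 .$$
Hence all the $\kappa_{ij}$ are equal, and $g_\rho=\kappa(p)F_p$ on diagonal vectors.

Now let $p'$ differ from $p$ only in the entries $i,j$, and let $q'=p'_i/(p'_i+p'_j)$. The maps $E_{q'}$ and $E_q$ exchange $p$ and $p'$, and they are mutually inverse between the two hyperplanes. By Lemma II.2(b) they are isometries there for $g$. They are also isometries for $F$, because on these hyperplanes the entries $i,j$ contribute $(\delta_{ii}+\delta_{jj})^2/(p_i+p_j)$. The hyperplanes have dimension $n-2\ge1$, so $\kappa(p')=\kappa(p)$. Finitely many such transfers connect any two points of the open simplex. Thus $\kappa$ is constant.

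\emph{Off-diagonal directions.} Let $P=e_1+e_2$, and let $\tau$ be any diagonal state of full rank on the other levels. The idempotent Kraus map $X\mapsto PXP+\Tr((I-P)X)\,\tau$ fixes $\q1\qd2+\q2\qd1$. Lemma II.2(b) gives $c_{12}(p')\le c_{12}(p)$ whenever $p$ and $p'$ have the same first two entries. So $c_{12}$ depends only on $(p_1,p_2)$. Invariance under permutations gives \eqref{eq:form}, with $c(x,y)=c(y,x)$. Finally, if $p_1=p_2=x$, a rotation of the first two levels fixes $\rho$ and sends $e_1-e_2$ to $\q1\qd2+\q2\qd1$. Hence $c(x,x)=\kappa/x$.\epf

With a fourth level, two qubits fit inside the system. This is enough to obtain Petz's formula.

\stat{Theorem IV.2} \emph{Let $n\ge4$. Every universal metric on $\Dn$ is equal to $g^f$ for a unique symmetric function $f$, and $f\in\M_{n-2}$.}

\pf \emph{Homogeneity.} Write $\mathbb C^n=(\mathbb C^2\otimes\mathbb C^2)\oplus\mathbb C^{n-4}$, and let $P$ project on the first summand. Put $\tau_q=\diag(q,1-q)$, and consider the idempotent Kraus maps
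$$E_q(X)=\big(\Tr_2(PXP)\otimes\tau_q\big)\oplus(I-P)X(I-P),\qquad 0<q<1,$$
where $\Tr_2$ is the partial trace over the second qubit. Take $x,y>0$, with $x+y=1$ if $n=4$ and $x+y<1$ otherwise. With $\sigma_x,\sigma_y,\sigma_z$ the Pauli matrices, set
$$\rho_q=\big(\diag(x,y)\otimes\tau_q\big)\oplus\rho_0,\qquad \delta_q=(\sigma_x\otimes\tau_q)\oplus0 .$$
Here $\rho_0$ is a fixed positive diagonal block which completes the trace, and is absent if $n=4$.

The map $E_q$ fixes $\rho_q$ and $\delta_q$, and it annihilates $(\sigma_x\otimes\sigma_z)\oplus0$. By Lemma II.2(c) and \eqref{eq:form},
$$q\,c(qx,qy)=(1-q)\,c\big((1-q)x,(1-q)y\big).$$
Therefore
$$g_{\rho_q}(\delta_q)=2q^2c(qx,qy)+2(1-q)^2c\big((1-q)x,(1-q)y\big)=2q\,c(qx,qy).$$
On the other hand $E_{q'}$ sends $(\rho_q,\delta_q)$ to $(\rho_{q'},\delta_{q'})$ for all $q,q'$. By Lemma II.2(b), the left-hand side does not depend on $q$. So $c$ is homogeneous of degree $-1$, and $c(x,y)=f(x/y)/y$ for a unique $f$. This $f$ is symmetric and $f(1)=\kappa$. Hence $g=g^f$.

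\emph{Monotonicity.} Let $0<A\le B$ be distinct matrices of size $n-2$, and choose $\theta>0$ with $\theta(1+\Tr B)<1$. On $\mathbb C\oplus\mathbb C^{n-2}\oplus\mathbb C$ take
$$\rho=\theta\oplus\theta A\oplus r,\qquad r=1-\theta-\theta\Tr A,\qquad \delta=\q1\qd v+\q v\qd1,$$
with $v$ in the middle block. Then $g^f_\rho(\delta)=\frac2\theta\qd vf(A)\q v$.

Write $B-A=\sum_k\q{u_k}\qd{u_k}$ and $b=\Tr(B-A)$, and take $H=0$ and $L_k=\q{u_k}\qd n$. This flow leaves $\delta$ and the first level unchanged. It keeps $\rho$ block diagonal, and the middle block at time $t$ is
$$\theta A+\frac rb\,(1-e^{-bt})(B-A).$$
Since $\theta b<r$, this equals $\theta B$ at some finite time. Universality gives $\qd vf(B)\q v\le\qd vf(A)\q v$ for every $v$.\epf

For the converse, we rewrite \eqref{eq:RS} without the integral representation \eqref{eq:loewner}. Let $Z=\delta\rho^{-1}$. In an eigenbasis of $\rho$, let $Z_\lambda$ be the matrix obtained from $Z$ by keeping only the entries $(i,j)$ with $p_i/p_j=\lambda$.

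\stat{Theorem IV.3} \emph{Let $n\ge2$, and let $f$ be symmetric and $C^1$. Along \eqref{eq:lind} we have $\frac d{dt}g^f_\rho(\delta)=-\sum_kD_f(\rho,\delta,L_k)$, where}
\begin{equation}\label{eq:D}
D_f(\rho,\delta,L)=\sum_{\lambda,\lambda'}\Big(h[\lambda,\lambda']\Tr\big([Z_\lambda,L]\rho[Z_{\lambda'},L]^\dagger\big)-f[\lambda,\lambda']\Tr\big([Z_\lambda^\dagger,L]\rho[Z_{\lambda'}^\dagger,L]^\dagger\big)\Big).
\end{equation}
\emph{Thus $g^f$ is universal on $\Dn$ if and only if $D_f\ge0$ for all $\rho,\delta,L$. This holds whenever $f\in\M_{2n-2}$.}

\pf We prove the identity for every real $C^1$ function $f$, symmetric or not, with $h(x)=xf(x)$. We have $g_\rho^f(\delta)=\Tr\big(\delta\,f(\Delta)(Z)\big)$, where $\Delta(X)=\rho X\rho^{-1}$ is positive for the Hilbert--Schmidt product. By the Daleckii--Krein formula for the derivative of a matrix function~\cite{Simon}, the time-derivative at a given instant is a linear combination of the numbers $f(\lambda)$ and $f'(\lambda)$, with $\lambda$ in the spectrum of $\Delta$. The same is true of \eqref{eq:D}. The difference of the two sides is thus
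$$\sum_\lambda\big(a_\lambda f(\lambda)+b_\lambda f'(\lambda)\big),$$
with coefficients independent of $f$.

For $f(x)=1/(x+s)$ we have $g^f_\rho(\delta)=\Tr(\delta\omega)$, with
$$\omega=\sum_\lambda\frac{Z_\lambda}{\lambda+s},\qquad -f[\lambda,\lambda']=\frac1{(\lambda+s)(\lambda'+s)},\qquad h[\lambda,\lambda']=\frac s{(\lambda+s)(\lambda'+s)} .$$
The identity is then \eqref{eq:RS}. As this holds for all $0<s\le1$, uniqueness of partial fractions gives $a_\lambda=b_\lambda=0$.

Now let $f\in\M_{2n-2}$. The first part of \eqref{eq:D} is
\begin{equation}\label{eq:entry}
\sum_{i,j}p_j\sum_{\lambda,\lambda'}h[\lambda,\lambda']\;[Z_\lambda,L]_{ij}\;\overline{[Z_{\lambda'},L]_{ij}} .
\end{equation}
The spectrum of $\Delta$ may have $n^2-n+1$ points, but each pair $(i,j)$ involves few of them. Indeed $[Z_\lambda,L]_{ij}$ vanishes unless $\lambda$ belongs to one of the lists $(p_i/p_k)_k$ and $(p_k/p_j)_k$. If $i\ne j$, the indices $k=i,j$ give the same values, $1$ and $p_i/p_j$, in both lists. If $i=j$, the two terms with $k=i$ cancel. In either case at most $2n-2$ values of $\lambda$ occur, and the inner sum is nonnegative by Proposition III.2(a). The second part of \eqref{eq:D} is treated in the same way, with $-f$ and the reciprocal lists.\epf

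Theorems IV.2 and IV.3 prove \eqref{eq:main}. Since the functions of $\M_2$ are $C^1$, they also show that for $n\ge4$ the universal metrics are exactly the $g^f$ with $f$ symmetric, $C^1$, and $D_f\ge0$.

\stat{Corollary IV.4}
\begin{itemize}
\item[(a)] \emph{The metric $g^f$ is universal in every dimension if and only if it is a Petz metric.}
\item[(b)] \emph{For $n\ge4$, a universal metric normalized by $f(1)=1$ lies between the Bures metric, given by $f(x)=2/(1+x)$, and the metric $\Tr(\delta\rho^{-1}\delta)$, given by $f(x)=(1+x)/(2x)$.}
\item[(c)] \emph{If $n\geq2$ and $f\in\M_{2n-1}$, then $g^f_{\Phi(\rho)}(\Phi(\delta))\le g^f_\rho(\delta)$ for every Kraus map $\Phi$ on $\mathbb C^n$ with $\Phi(\rho)\in\Dn$.}
\end{itemize}

\pf Part (a) follows from the two theorems. For (b), symmetry gives $f'(1)=-1/2$. The concave functions $h$ and $1/f$ then lie below their common tangent $(1+x)/2$.

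For (c), work on $\mathbb C^n\oplus\mathbb C^n$, and let $L_k$ be $M_k$ viewed as a map from the first summand to the second. For $t>0$,
$$\rho_t=e^{-t}\rho\oplus(1-e^{-t})\Phi(\rho),\qquad \delta_t=e^{-t}\delta\oplus(1-e^{-t})\Phi(\delta)$$
solve \eqref{eq:lind} with $H=0$, and $\rho_t$ has full rank. The matrix $Z$ is block diagonal. Each of the two lists used in \eqref{eq:entry} thus reduces to $n$ values, and both contain $1$. So order $2n-1$ gives $D_f\ge0$, and
$$g^f_{\rho_t}(\delta_t)=e^{-t}g^f_\rho(\delta)+(1-e^{-t})\,g^f_{\Phi(\rho)}(\Phi(\delta))$$
is nonincreasing in $t$. This is the claim.\epf

Proposition IV.1 also singles out the relative entropy. The next statement is a continuous-time version of characterizations known under data processing or sufficiency~\cite{Jiao,Harremoes}.

\stat{Corollary IV.5} \emph{Let $n\ge3$, and let $S$ be a $C^2$ function on $\Dn$ with positive definite Hessian. Assume that $S(\rho)-S(\sigma)-dS_\sigma(\rho-\sigma)$ is nonincreasing along every pair of solutions of every Lindblad equation. Then $S(\rho)=\kappa\Tr(\rho\log\rho)$ up to an affine function.}

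\pf The Hessian is a universal metric, so it is unitarily invariant. Hence $S$ differs from its unitary average by an affine function. That average is a permutation-invariant function of the eigenvalues, and its Hessian is $\kappa F_p$. So it equals $\kappa\sum_ip_i\log p_i$ up to a constant.\epf

\section{Application: how complete is Petz's list?}\label{sec:5}

For $n\ge4$, let $\varepsilon_n$ be the infimum of the numbers $\varepsilon$ with the following property: for every universal metric $g$ on $\Dn$ there is a Petz metric $\tilde g$ such that
$$|\tilde g_\rho(\delta)-g_\rho(\delta)|\le\varepsilon\,g_\rho(\delta)\qquad\text{for all $\rho$ and $\delta$.}$$
Every positive ratio $p_i/p_j$ occurs in $\Dn$. For $g=g^f$ and $\tilde g=g^{\tilde f}$, the condition is therefore $|\tilde f-f|\le\varepsilon f$ on all of $(0,\infty)$.

\subsection{Upper bound}

Monotonicity of order $N$ constrains only about $2N$ values of $f$ at a time, whereas we need one measure \eqref{eq:loewner} that fits at all scales. We pass from one to the other with a partition of unity made of rational functions.

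\stat{Theorem V.1} \emph{Let $N\ge2$ and $f\in\M_N$. There is $\tilde f\in\M_\infty$ such that $|\tilde f(x)-f(x)|\le64\,N\,2^{-N}f(x)$ for all $x>0$.}

\pf Put $\varepsilon=64N2^{-N}$. Since $f$ decreases and $h$ increases, $f(1)/(1+x)\le f(x)$, and this function is suitable if $\varepsilon\ge1$. So assume $\varepsilon<1$, which implies $N\ge10$.

\emph{Step 1: duality.} It suffices to prove, for all finite families $y_j>0$ and $\eta_j\in\mathbb R$, that
\begin{equation}\label{eq:dual}
R(s)=\sum_j\frac{\eta_j}{y_j+s}\ge0\ \text{ on }[0,\infty)\quad\Longrightarrow\quad\sum_j\eta_jf(y_j)\ge-\varepsilon\sum_j|\eta_j|f(y_j).
\end{equation}
Indeed, fix finitely many points $y_j$, one of them equal to $1$. As $\mu$ ranges over the finite positive measures on $[0,\infty]$, the vectors $\big(\int\frac{1+s}{y_j+s}\,d\mu\big)_j$ form a closed convex cone. If this cone missed the box $\prod_j[(1-\varepsilon)f(y_j),(1+\varepsilon)f(y_j)]$, a separating linear form would contradict \eqref{eq:dual}. So some $\mu$ fits at these points, and its mass is at most $2f(1)$. By weak-$*$ compactness, one $\mu$ fits at all points. Let $f_1$ be the function that it defines through \eqref{eq:loewner}. Then $\tilde f(x)=\frac12\big(f_1(x)+f_1(1/x)/x\big)$ has the same form, is symmetric, and satisfies the same bound.

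Below we only use that $-f$ and $h$ are $N$-increasing. This is preserved when the dilations of $f$ are averaged against a smooth bump, and \eqref{eq:dual} passes to pointwise limits. So we may assume that $f$ is smooth.

\emph{Step 2: a partially positive functional.} Let $\mathcal R$ be the space of real rational functions of $s$ that vanish at infinity and have all their poles in $(-\infty,0)$. Define a linear form on $\mathcal R$ by
$$\Lambda\big((x+s)^{-k-1}\big)=(-1)^kf^{(k)}(x)/k!\,,\qquad x>0,\ k\ge0 .$$
Thus $\Lambda(R)=\sum_j\eta_jf(y_j)$. If $\deg P\le k$, then $\Lambda\big(P(s)/\prod_{i=0}^k(x_i+s)\big)$ is $(-1)^k$ times the divided difference of $x\mapsto P(-x)f(x)$ at $x_0,\dots,x_k$. So $\Lambda$ is continuous in the coefficients and the poles, even when poles collide. It also commutes with differentiation in these parameters. For polynomial $f$ this follows from $\Lambda(U)=\frac1{2\pi i}\oint U(s)f(-s)\,ds$, and the general case follows by approximating $f$ and finitely many of its derivatives on a compact interval.

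For $U=\sum_{i=1}^Nb_i/(x_i+s)$, Proposition III.2(a) gives
$$\Lambda(U^2)=-\sum_{i,j}b_ib_jf[x_i,x_j]\ge0,\qquad\Lambda(sU^2)=\sum_{i,j}b_ib_jh[x_i,x_j]\ge0 .$$
By continuity this holds for every $U\in\mathcal R$ with at most $N$ poles, counted with multiplicity. A polynomial of degree less than $2k$ which is nonnegative on $[0,\infty)$ is a sum of terms $A^2$ and $sA^2$ with $\deg A<k$. We obtain the following property, which is a form of the known link between matrix monotone functions and interpolation classes~\cite{AKS}.
\begin{quote}
(P) If $U\in\mathcal R$ is nonnegative on $[0,\infty)$, and its denominator divides $\prod_{i=1}^N(x_i+s)^2$ for some $x_1,\dots,x_N>0$, not necessarily distinct, then $\Lambda(U)\ge0$.
\end{quote}
We use (P) for functions with at most three poles, and for denominators dividing $(x+s)^{2N-2}(y+s)$.

\emph{Step 3: partition of unity.} Let $l=\lfloor(N-3)/2\rfloor$, so that $4l+4\le2N-2$. Define
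$$w_x=\frac s{x+s},\qquad\Theta(w)=\gamma\int_0^w\big(v(1-v)\big)^{l+1}dv,\qquad\gamma=(2l+3)\binom{2l+2}{l+1}.$$
Then $\Theta(1)=1$, and
\begin{equation}\label{eq:gamma}
\gamma\,16^{-l}\le N\,4^{1-l}\le\varepsilon .
\end{equation}
Since $x\partial_xw_x=-w_x(1-w_x)$, we have
$$\chi_x:=-x\partial_x\Theta(w_x)=\gamma\big(w_x(1-w_x)\big)^{l+2}.$$
Let $R\geq 0$ be as in \eqref{eq:dual}. For $0<a<b$,
\begin{equation}\label{eq:split}
\Lambda(R)=\Lambda\big(R\,(1-\Theta(w_a))\big)+\Lambda\big(R\,\Theta(w_b)\big)+\int_a^b\Lambda(R\chi_x)\,\frac{dx}x .
\end{equation}

\emph{Step 4: the two end terms.} We have $1-\Theta(w_a)\le\gamma(1-w_a)\le\gamma a/s$ and $\Theta(w_b)\le\gamma w_b\le\gamma s/b$. Hence, for $y>0$,
$$0\le(1-\Theta(w_a))\Big(\frac1y-\frac1{y+s}\Big)\le\frac{\gamma a}{y(y+s)},\qquad0\le\Theta(w_b)\Big(\frac1s-\frac1{y+s}\Big)\le\frac{\gamma y}{b(y+s)} .$$
All these functions belong to $\mathcal R$. We apply (P) for each $y=y_j$ separately, and sum:
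\begin{align*}
\Lambda\big(R\,(1-\Theta(w_a))\big)&=R(0)\,\Lambda\big(1-\Theta(w_a)\big)+O(a),\\
\Lambda\big(R\,\Theta(w_b)\big)&=\Big(\sum_j\eta_j\Big)\Lambda\big(\Theta(w_b)/s\big)+O(1/b).
\end{align*}
Both leading terms are nonnegative, by (P) and because $R(0)\ge0$ and $\sum_j\eta_j=\lim_{s\to\infty}sR(s)\ge0$.

\emph{Step 5: one scale.} Fix $x$, and write $w=w_x$ and $u=1-2w$. For $y>0$ put $\tau=(x-y)/(x+y)$. Then
$$\frac1{y+s}=\frac{2(1-w)}{(x+y)(1-\tau u)} .$$
It follows that
$$\pi_y=\chi_x\,\frac{1-(\tau u)^{2l}}{y+s}\qquad\text{and}\qquad e_y=\frac{w(1-w)^2}{x+y}$$
are polynomials in $w$, of degree at most $4l+4$, which vanish at $w=1$. So they belong to $\mathcal R$, and their only pole is $-x$, whatever the value of $y$.

For $s\ge0$ we have $w(1-w)u^2\le1/16$, $w(x+y)\le y+s$ and $(1-w)(y+s)\le x+y$. With $|\tau|\le1$ and \eqref{eq:gamma}, this gives
\begin{equation}\label{eq:local}
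0\ \le\ \frac{\chi_x}{y+s}-\pi_y\ \le\ \varepsilon\,\frac{w^2(1-w)^2}{y+s}\ \le\ \varepsilon\,e_y\ \le\ \varepsilon\,\frac{w(1-w)}{y+s}.
\end{equation}
Set $\hat\pi_j=\pi_{y_j}+\varepsilon e_{y_j}$ if $\eta_j>0$, and $\hat\pi_j=\pi_{y_j}$ otherwise. By \eqref{eq:local},
\begin{equation}\label{eq:hat}
0\le\eta_j\Big(\hat\pi_j-\frac{\chi_x}{y_j+s}\Big)\le\varepsilon|\eta_j|\,\frac{w(1-w)}{y_j+s}.
\end{equation}
The left inequalities give $\sum_j\eta_j\hat\pi_j\ge R\chi_x\ge0$. This sum has only the pole $-x$, of order at most $2N-2$, so (P) yields $\sum_j\eta_j\Lambda(\hat\pi_j)\ge0$. Applying (P) to each right inequality in \eqref{eq:hat}, and summing, we get
$$\Lambda(R\chi_x)\ge-\varepsilon\sum_j|\eta_j|\,\Lambda\Big(\frac{w_x(1-w_x)}{y_j+s}\Big).$$

\emph{Step 6: sum over scales.} Since $w_a-w_b\le1$, property (P) gives
$$\int_a^b\Lambda\Big(\frac{w_x(1-w_x)}{y+s}\Big)\frac{dx}x=\Lambda\Big(\frac{w_a-w_b}{y+s}\Big)\le f(y).$$
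Insert these bounds in \eqref{eq:split}, and let $a\to0$ and $b\to\infty$. This proves \eqref{eq:dual}.\epf

\subsection{Lower bound}

The function $x^{-1/2}$ gives the $\chi^2$ metric $\Tr(\delta\rho^{-1/2}\delta\rho^{-1/2})$. We add to it an oscillation which is too fast to be detected at order $N$.

\stat{Proposition V.2} \emph{Let $N\ge2$, $\xi=4N$, and}
$$f(x)=x^{-1/2}\Big(1+\frac{4\cos(\xi\log x)}{\cosh(\pi\xi)}\Big).$$
\emph{Then $f\in\M_N$. If $\tilde f\in\M_\infty$ satisfies $|\tilde f-f|\le\varepsilon f$ on $(0,\infty)$, then $\varepsilon\ge e^{-4\pi N}$.}

\pf The function $f$ is positive and symmetric. The formula $x^{-z}=\frac{\sin\pi z}\pi\int_0^\infty\frac{s^{-z}}{x+s}\,ds$, for $z=\frac12$ and $z=\frac12\pm i\xi$, gives
$$f(x)=\frac1\pi\int_0^\infty\frac{1+4\cos(\xi\log s)}{x+s}\,\frac{ds}{\sqrt s}.$$
By Proposition III.2(b), we must check that
\begin{equation}\label{eq:osc}
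\int_0^\infty U(s)^2\,\big(1+4\cos(\xi\log s)\big)\frac{ds}{\sqrt s}\ge0\qquad\text{for }U=\sum_{j=1}^N\frac{b_j}{(x+s)^j},\quad b_j\in\mathbb R .
\end{equation}
Substitute $s=x\tan^2(\theta/2)$ with $0<\theta<\pi$. Then $U^2ds/\sqrt s=T(\theta)\,d\theta$, where $T$ is an even, nonnegative trigonometric polynomial of degree at most $2N-1$. Moreover $d\log s=2\,d\theta/\sin\theta$. We integrate by parts and use the Bernstein--Zygmund inequality $\|P'\|_{L^1}\le k\|P\|_{L^1}$, valid on a period for trigonometric polynomials of degree $k$~\cite{Zygmund}:
$$\Big|\int_0^\pi T\cos(\xi\log s)\,d\theta\Big|\le\frac1{2\xi}\int_0^\pi|(T\sin\theta)'|\,d\theta\le\frac N\xi\int_0^\pi T\,d\theta=\frac14\int_0^\pi T\,d\theta .$$
This proves \eqref{eq:osc}, so $f\in\M_N$.

Now let $\tilde f$ be as in the statement, and put $G(t)=e^{t/2}\tilde f(e^t)$. This function is bounded, so the measure of $\tilde f$ in \eqref{eq:loewner} has no mass at $0$ or $\infty$. With $s=e^\tau$ we get
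$$G(t)=\int_{\mathbb R}\sech\frac{t-\tau}2\;\nu(d\tau)$$
for a positive measure $\nu$. As $G$ is bounded, $\nu$ has uniformly bounded mass on intervals of length one. Let $k(t)=1-\cosh(\pi\xi)\cos(\xi t)$. Then
$$\int_{\mathbb R}k(t)\sech\frac{t-\tau}2\,dt=2\pi(1-\cos\xi\tau)\ge0 .$$
The same integral over $[-S,S]$ differs by $O(e^{-||\tau|-S|/2})$ from this value if $|\tau|\le S$, and from zero if $|\tau|>S$. Hence $\int_{-S}^SkG$ is bounded below, uniformly in $S$.

On the other hand, the periodic function $G_0(t)=e^{t/2}f(e^t)$ has mean $1$, and $kG_0$ has mean $-1$. We have $|G-G_0|\le\varepsilon G_0$. Dividing by $2S$ and letting $S\to\infty$ gives $0\le-1+\varepsilon(1+\cosh\pi\xi)$. Thus $\varepsilon\ge e^{-\pi\xi}$.\epf

\subsection{Consequence for contraction analysis}

\stat{Theorem V.3} \emph{For every $n\ge4$,}
$$e^{-8\pi n}\ \le\ \varepsilon_n\ \le\ 256\,n\,2^{-n}.$$
\emph{The lower bound remains valid for metrics that are contracted by all Kraus maps on $\mathbb C^n$, in the sense of Corollary IV.4(c).}

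\pf The upper bound follows from Theorem IV.2 and from Theorem V.1 with $N=n-2$. For the lower bound, take the function of Proposition V.2 with $N=2n-1$, and apply Corollary IV.4(c).\epf

The parameterization in~\cite[Proposition III.3]{RS} thus does require all dimensions: in any single one it misses some metrics. For large systems, however, little is lost. Let $n\ge12$, so that $\varepsilon=256\,n2^{-n}<1$, and let $\rho_\infty$ be a full-rank equilibrium. Any decay estimate $V(\rho_t)\le C(t)V(\rho_0)$ for $V(\rho)=g_{\rho_\infty}(\rho-\rho_\infty)$, with $g$ universal, also holds for a Petz metric, with $C(t)$ multiplied by $(1+\varepsilon)/(1-\varepsilon)$. This Petz metric depends only on $g$. For six qubits, $\varepsilon<10^{-15}$.

\section{Two-level and three-level systems}\label{sec:6}

\subsection{The qubit}

Write $\rho=(I+\mathbf r\cdot\sigma)/2$ and $r=|\mathbf r|<1$. Let $z$ and $y$ be the components of a tangent Bloch vector along $\mathbf r$ and orthogonal to it. By Lemma II.2(a), a universal metric has the form
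\begin{equation}\label{eq:qubit}
g=A(r)\,z^2+B(r)\,|y|^2,
\end{equation}
where $A$ and $B$ are positive and locally Lipschitz on $[0,1)$, and $A(0)=B(0)$.

\stat{Theorem VI.1} \emph{A metric on $\mathcal D_2$ is universal if and only if it has the form just described and, for almost every $r\in(0,1)$,}
\begin{equation}\label{eq:AB}
0\le B'\le\frac{2rB}{1-r^2},\qquad\frac{2A(A-B)}{rB}\le A'\le\frac{2\big((1+r^2)A-B\big)}{r(1-r^2)} .
\end{equation}

\pf A locally Lipschitz function is nonincreasing along a smooth flow if and only if its derivative along the flow is nonpositive almost everywhere. The Hamiltonian does not contribute, so we can consider one traceless operator $L$. After a rotation, $\mathbf r=(0,0,r)$ and the tangent vector is $\mathbf d=(y,0,z)$. Then $\rho$ and $\delta$ are real. The derivative $\dot g$ is a Hermitian form in $L$, invariant under complex conjugation, so it suffices to test the real matrices
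$$L=(b\,\sigma_x+iv\,\sigma_y-a\,\sigma_z)/\sqrt2,\qquad a,b,v\in\mathbb R .$$
With $\mathbf m=(a,0,b)$, the Bloch equations in the plane of the first and third axes are
$$\dot{\mathbf r}=-v^2\mathbf r-(\mathbf m\cdot\mathbf r)\mathbf m+2v\mathbf m,\qquad\dot{\mathbf d}=-v^2\mathbf d-(\mathbf m\cdot\mathbf d)\mathbf m .$$
Put $J=rv^2+rb^2-2vb$. In the frame that rotates with $\mathbf r$, they read
$$\dot r=-J,\qquad\dot z=-(v^2+b^2)z-2ay\,(b-v/r),\qquad\dot y=-(v^2+a^2)y-2avz/r .$$
Substituting in \eqref{eq:qubit} and completing a square gives
$$-\tfrac12\dot g=B\Big(ay+\frac{Ab-(A-B)v/r}B\,z\Big)^2+y^2\Big(Bv^2+\frac{B'}2J\Big)+z^2\big(Kv^2+\beta J\big),$$
where
$$K=\frac{r^2A^2-(A-B)^2}{r^2B},\qquad\beta=\frac{A'}2-\frac{A(A-B)}{rB}.$$
When $y\ne0$, the square can be cancelled by the choice of $a$. So $\dot g\le0$ holds for all choices if and only if the coefficients of $y^2$ and $z^2$ in the last two terms are nonnegative forms in $(v,b)$. A form $Kv^2+\beta J$ is nonnegative if and only if $0\le(1-r^2)\beta\le rK$. Applied to both forms, this is \eqref{eq:AB}.\epf

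All the metrics $g^f$ have $A=f(1)/(1-r^2)$. The solutions of \eqref{eq:AB} also include $A=B=1$, which gives the trace distance, and $A=(1-r^2)^{-2}$, $B=(1-r^2)^{-1}$, which gives Hilbert's projective metric. Both are in the list of contractive distances of~\cite{RS}. Neither is within a constant factor of a Petz metric, so Proposition IV.1 fails for $n=2$.

\subsection{The qutrit}

\stat{Proposition VI.2} \emph{There is a smooth universal metric on $\mathcal D_3$ which is not of the form $g^f$.}

\pf Let $f_0(x)=x^{-1/2}$. Order the eigenvalues of $\rho$ decreasingly. Choose a smooth nonzero function $\phi(p)\ge0$, compactly supported in the set where $p_1>p_2>p_3>0$ and $p_2^2\ne p_1p_3$. On this set the six ratios $p_i/p_j$, $i\neq j$, are distinct and different from $1$. With $Z=\delta\rho^{-1}$ written in the eigenbasis of $\rho$, put
$$\psi_\rho(\delta)=\phi(p)\,|Z_{12}|^2 .$$
This is smooth and unitarily invariant. We claim that $|\dot\psi|\le C\,D$ for each single operator $L$, where $D=D_{f_0}(\rho,\delta,L)$ and $C$ is a constant. Then $g^{f_0}+\psi/C$ is universal. It agrees with $g^{f_0}$ near the boundary of $\mathcal D_3$, where all ratios occur, but not everywhere. So it is not of the form $g^f$.

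To prove the claim, we may assume that $L_{11}=0$ and that $p$ lies in the support of $\phi$. All constants below are uniform on this support. The L\"owner matrices of $-x^{-1/2}$ and $x^{1/2}$ at distinct points are positive definite, being Gram matrices of independent functions $1/(\lambda+s)$. By \eqref{eq:D}, every $[Z_\lambda,L]$ and $[Z_\lambda^\dagger,L]$ is therefore $O(\sqrt D)$. So are $[L,Z]$ and $[L^\dagger,Z]$.

Let $L_{\rm off}$ be the off-diagonal part of $L$, and let $m_{ij}=\|L_{\rm off}\|+|L_{ii}-L_{jj}|$. The commutators of $L$ with $\q i\qd j$ and $\q j\qd i$ control $L_{ii}-L_{jj}$, and all off-diagonal entries of $L$ with an index in $\{i,j\}$. In dimension three these are all the off-diagonal entries. Hence, for $i\ne j$,
\begin{equation}\label{eq:three}
|Z_{ij}|\,m_{ij}=O(\sqrt D),\qquad|Z_{ii}-Z_{jj}|\,|L_{ij}|=O(\sqrt D).
\end{equation}
Write $m=m_{12}$. The first two rows and columns of $L$ are $O(m)$. Since $\dot p=O(\|L_{\rm off}\|^2)$, we have $\dot\phi\,|Z_{12}|^2=O(D)$. By \eqref{eq:three}, it remains to show that the derivative of $Z_{12}$ in the moving eigenbasis is $O(m\sqrt D)$. With $K_{ij}=\dot\rho_{ij}/(p_j-p_i)$, this derivative is
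$$(\dot Z)_{12}+(Z_{11}-Z_{22})K_{12}+Z_{13}K_{32}-K_{13}Z_{32}.$$
\begin{itemize}
\item We have $\dot Z=[L,Z]\rho L^\dagger\rho^{-1}-\frac12L^\dagger[L,Z]-\frac12[L^\dagger,Z]L$. Outside the commutators, its entry $(1,2)$ involves only the first two rows and columns of $L$. So it is $O(m\sqrt D)$.
\item The entry $\dot\rho_{12}$ is a combination of the products $L_{1k}\overline{L_{2k}}$ and $\overline{L_{k1}}L_{k2}$. Write $Z_{11}-Z_{22}=(Z_{11}-Z_{kk})+(Z_{kk}-Z_{22})$ and use \eqref{eq:three}. The second term is then $O(m\sqrt D)$.
\item We have $K_{ij}=O(\|L_{\rm off}\|\,\|L\|)$ and $\|L\|=O(m+\min(m_{13},m_{23}))$. Hence $K_{ij}=O(m\min(m_{13},m_{23}))$, and \eqref{eq:three} bounds the last two terms by $O(m\sqrt D)$.
\end{itemize}
This proves the claim.\epf

\section{Conclusion}\label{sec:conc}

The converse of the contraction theorem of~\cite{RS} depends on the number of levels. On a qubit, the universal metrics are described by two functions subject to \eqref{eq:AB}. Three levels force the Fisher metric on commuting directions, and four levels force Petz's formula. Each further level adds one order to the matrix monotonicity that we obtain, and the largest relative distance from a universal metric to Petz's list is $e^{-\Theta(n)}$. On a large system, a substantially different contraction tool must therefore be non-Riemannian, or use some knowledge of the dynamics.

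Several questions remain open. We do not know the best orders in \eqref{eq:main}, nor the exact exponential rate of $\varepsilon_n$. We have not decided whether every universal metric on $\Dn$ is contracted by all Kraus maps on the same space. Finally, our results concern full-rank states and quadratic forms. A classification of the universal norms on tangent vectors, which would include the trace norm and Hilbert's metric in every dimension, is a natural next step.

\end{document}
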